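# CONSISTENCY OF HELLINGER DISCRIMINATION UNDER A DIRICHLET PROCESS FROM ONE BETA INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of a theorem of Ngom and Emilion [7]: under a Dirichlet process prior on a countable space, the posterior distribution of the Hellinger discrimination from a proposed model concentrates at its true value. The proof rests on one lower bound for the expected square root of a beta variable. It needs none of the original summability assumptions, gives almost sure convergence, and applies to an arbitrary family of proposed distributions.

*Key words and phrases.* Dirichlet process, Hellinger distance, posterior consistency, beta distribution, goodness of fit.

## 1. Introduction

A nonparametric prior lets a Bayesian estimate how far a proposed model lies from the distribution of the data. Carota, Parmigiani and Polson [2] developed model criticism by embedding the model in a larger class. Viele [10] used the Dirichlet process in this way to estimate Kullback-Leibler information, and proved consistency for discrete data. Ngom and Emilion [7, Theorem 4.2] gave the corresponding theorem for Hellinger discrimination. They assume that three series converge, apply Chebyshev's inequality with a separate threshold at each point, and treat upper and lower deviations separately.

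Their conclusion can also be deduced, without summability assumptions, from consistency of the Dirichlet posterior on a countable space. That consistency goes back to Freedman [4], and Varron [9, Corollary 1] obtains a total variation version through bracketing entropy. The shortest earlier route known to us starts from the posterior mean and variance (see Ghosal and van der Vaart [5, Chapter 4], or Linero [6] for a recent instance). It passes to total variation by the argument of Scheffé [8], and from there to the Hellinger distance.

Our purpose is to remove these intermediate steps. Hellinger discrimination is an affine function of the square roots of the probabilities, so it is enough to bound the expectations of those square roots from below. Camaglia, Nemenman, Mora and Walczak [1, equation (25)] used such expectations to compute a Bayes estimator of the squared Hellinger distance on a finite space. We bound them by a classical device, convexity combined with a functional equation, which Wendel [11] applied to the gamma function. The contribution of this note is the resulting proof of consistency.

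Section 2 fixes notation and Section 3 recalls the posterior distribution. Section 4 contains the theorem and its whole proof. Section 5 records two by-products, and Section 6 compares the proof with the mean and variance argument.

## 2. Method

Let \(\mathcal X\) be a countable set and \(\mathcal P(\mathcal X)\) the set of probability measures on it. For \(F=(f_i)\) and \(G=(g_i)\) in \(\mathcal P(\mathcal X)\), the Hellinger discrimination is

\[
H(F,G)=\sum_i\big(\sqrt{f_i}-\sqrt{g_i}\big)^2=2-2\sum_i\sqrt{f_i\,g_i}. \tag{1}
\]

A proposed model is any nonempty family \(\{D_\theta:\theta\in\Theta\}\subset\mathcal P(\mathcal X)\). Its lack of fit to \(F\) is

\[
h(F)=\inf_{\theta\in\Theta}H(F,D_\theta).
\]

The infimum need not be attained. When the model is a single distribution \(D\), we have \(h(F)=H(F,D)\).

The observations \(X_1,X_2,\ldots\) are i.i.d. from an arbitrary \(P_0=(p_i)\in\mathcal P(\mathcal X)\). We write \(P_n\) for the law of the first \(n\) observations and \(P^\infty\) for the law of the whole sequence. The quantity to be estimated is \(h(P_0)\).

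## 3. Dirichlet Processes

Let \(\mu\) be a finite nonzero measure on \(\mathcal X\). A random \(F\in\mathcal P(\mathcal X)\) has the Dirichlet process law \(\mathcal D(\mu)\) if, for each finite partition \(A_1,\ldots,A_m\) of \(\mathcal X\), the vector \((F(A_k))_{k\le m}\) is Dirichlet with parameters \((\mu(A_k))_{k\le m}\).

Take the prior \(\mathcal D(\gamma Q)\), with \(\gamma>0\) and \(Q=(q_i)\in\mathcal P(\mathcal X)\). By Ferguson [3, Theorem 1], the posterior after \(n\ge1\) observations is

\[
\pi_n=\mathcal D\Big(\gamma Q+\sum_{j=1}^n\delta_{X_j}\Big).
\]

As in [7], we use this formula for every sample, and also when \(\gamma=0\). Expectation over \(F\sim\pi_n\), with the data held fixed, is denoted by \(\mathbb E_n\).

Let \(N_{in}\) be the number of \(j\le n\) with \(X_j=i\). The partition into \(\{i\}\) and its complement shows that, under \(\pi_n\),

\[
f_i\sim\mathrm{Beta}(a,\,s-a),\qquad a=N_{in}+\gamma q_i,\qquad s=n+\gamma. \tag{2}
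\]

Here \(\mathrm{Beta}(0,s)\) and \(\mathrm{Beta}(s,0)\) are the point masses at \(0\) and \(1\). We use no other property of the posterior.

## 4. Main results

We begin with a standard inequality that removes the proposed model from the problem.

**Lemma 4.1.** *For all \(F,G\in\mathcal P(\mathcal X)\), we have \(|h(F)-h(G)|\le 2\sqrt{H(F,G)}\).*

**Proof.** For any \(D=(d_i)\in\mathcal P(\mathcal X)\), formula (1) and the Cauchy-Schwarz inequality give

\[
H(F,D)=H(G,D)+2\sum_i\sqrt{d_i}\,\big(\sqrt{g_i}-\sqrt{f_i}\big)\le H(G,D)+2\sqrt{H(F,G)}.
\]

Take the infimum over the model, then exchange \(F\) and \(G\). \(\square\)

In particular, \(h\) is continuous for the separable metric \(\sqrt H\), hence measurable. Put

\[
U_\varepsilon=\{F\in\mathcal P(\mathcal X):|h(F)-h(P_0)|<\varepsilon\}.
\]

**Theorem 4.2.** *For every \(P_0,Q\in\mathcal P(\mathcal X)\), every \(\gamma\ge0\), every proposed model and every \(\varepsilon>0\), we have \(\pi_n(U_\varepsilon)\to1\) almost surely \([P^\infty]\). In particular,*

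\[
\lim_{n\to\infty}P_n\big(\pi_n(U_\varepsilon)>1-\varepsilon\big)=1. \tag{3}
\]

For a single distribution \(D\), the set \(U_\varepsilon\) is \(\{F:|H(F,D)-H(P_0,D)|<\varepsilon\}\), and (3) is Theorem 4.2 of [7]. For a general family, (3) is the consistency for which Lemma 4.1 of [7] gives sufficient conditions.

The proof uses the following estimate, in which \(x_+=\max(x,0)\).

**Lemma 4.3.** *If \(Y\sim\mathrm{Beta}(a,s-a)\), with \(s>0\) and \(0\le a\le s\), then*

\[
\mathbb E\sqrt Y\ \ge\ \sqrt{\frac{(a-\frac12)_+}{s}}.
\]

**Proof.** The claim is trivial if \(a\le\frac12\) or \(a=s\). Otherwise, Jensen's inequality gives \(\mathbb E\,Y^{1/2}\ge1/\mathbb E\,Y^{-1/2}\). Since the beta function satisfies \(B(x+1,y)/B(x,y)=x/(x+y)\),

\[
\big(\mathbb E\,Y^{1/2}\big)^2\ \ge\ \frac{\mathbb E\,Y^{1/2}}{\mathbb E\,Y^{-1/2}}
=\frac{B(a+\frac12,\,s-a)}{B(a-\frac12,\,s-a)}
=\frac{a-\frac12}{s-\frac12}\ \ge\ \frac{a-\frac12}{s}.\qquad\square
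\]

**Proof of Theorem 4.2.** Take expectations term by term in the last sum of (1), whose terms are nonnegative. By (2) and Lemma 4.3, with \(a\ge N_{in}\),

\[
0\ \le\ \mathbb E_nH(F,P_0)\ \le\ 2-2\sum_i\sqrt{p_i\,\frac{(N_{in}-\frac12)_+}{n+\gamma}}. \tag{4}
\]

By the strong law of large numbers, almost surely \(N_{in}/n\to p_i\) for all \(i\) in the countable set \(\mathcal X\). On this event the \(i\)-th term of the sum in (4) tends to \(p_i\). By Fatou's lemma, the lower limit of the sum is at least \(\sum_ip_i=1\), so \(\mathbb E_nH(F,P_0)\to0\). Lemma 4.1 and Markov's inequality now give

\[
1-\pi_n(U_\varepsilon)\ \le\ \pi_n\big(H(F,P_0)\ge\varepsilon^2/4\big)\ \le\ \frac4{\varepsilon^2}\,\mathbb E_nH(F,P_0)\longrightarrow0
\]

almost surely. Almost sure convergence implies convergence in probability, which yields (3). \(\square\)

## 5. Prior and computation

The two remarks below come from (4) and are not needed for the theorem.

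**5.1. Choice of prior.** The right side of (4) does not involve \(Q\). The proof is therefore unchanged if \(Q\) and \(\gamma\) depend on \(n\) and on the data, provided \(\gamma/n\to0\) almost surely. It also covers a prior centered on the whole model, in which \(\theta\) is random and \(F\mid\theta\sim\mathcal D(\gamma D_\theta)\) for a fixed \(\gamma>0\). Indeed, (4) holds conditionally on \(\theta\) and can be averaged over the posterior of \(\theta\).

**5.2. A bound computable from the sample.** Inequality (4) does not use the fact that \(P_0\) generated the data. We may thus replace \(P_0\) in it by the empirical distribution \(\hat P_n=(N_{in}/n)\). Let \(K_n\) be the number of distinct observed values. Since \(N_{in}/n\ge(N_{in}-\frac12)_+/(n+\gamma)\),

\[
\mathbb E_nH(F,\hat P_n)\le2-2\sum_i\frac{(N_{in}-\frac12)_+}{n+\gamma}=\frac{K_n+2\gamma}{n+\gamma}.
\]

By Lemma 4.1, for every sample and every model,

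\[
\mathbb E_n\Big[\big(h(F)-h(\hat P_n)\big)^2\Big]\le\frac{4(K_n+2\gamma)}{n+\gamma}.
\]

This bounds the posterior spread of the lack of fit around its plug-in estimate without any simulation.

## 6. Conclusion

The theorem of Ngom and Emilion follows from the single inequality (4). The variance calculation, the auxiliary thresholds, the truncation of the sample space and the two deviation arguments of [7] are all unnecessary.

The mean and variance route of Section 1 is already much shorter than the proof in [7], so it is the appropriate comparison. In its most compressed form it reads

\[
\mathbb E_nH(F,P_0)\le\mathbb E_n\sum_i|f_i-p_i|
=2\sum_i\mathbb E_n(p_i-f_i)_+
\le2\sum_i\min\Big\{p_i,\ |\mathbb E_nf_i-p_i|+\sqrt{\operatorname{Var}_nf_i}\Big\}.
\]

That route compares the Hellinger distance with total variation, applies Scheffé's identity, and splits the error into bias and fluctuation. It must then evaluate the posterior mean and bound the posterior variance. Here the one-sided estimate of Lemma 4.3 replaces those five steps, and no second distance is introduced. The two proofs finish in the same way, with the law of large numbers, a passage to the limit in a sum, Lemma 4.1 and Markov's inequality. As in Scheffé's argument, a one-sided estimate suffices because the total mass is one.
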